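\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A size-independent threshold for relaxed averaged alternating reflections algorithms on ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed averaged alternating reflections (RAAR) algorithm discards a critical point of the phase retrieval problem once its parameter $\beta$ exceeds a threshold attached to that point. We ask whether a single $\beta<1$ discards all spurious critical points of arbitrarily large problems. In two-dimensional ptychography, the answer depends on the topology of the scanned region. Under a local stability condition, there is $\beta_0<1$, independent of the object size, above which a fixed point is determined by its winding numbers around the holes of the region. If there are no holes, the true object is the only fixed point. This holds although there can be exponentially many spurious local minimizers, some with relative residual tending to zero. A size-independent threshold also exists when the probe is unknown, for raster scans of quantized objects. On ring-shaped scans no such threshold exists. For a continuously scanned Gaussian probe, every $\beta>1/2$ suffices for every object, and the value $1/2$ is sharp.
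\end{abstract}

\section{Introduction}

Phase retrieval asks for an object $x_0\in\IC^n$, given the magnitudes $b=|A^*x_0|\in\IR^N$. Let $P$ be the orthogonal projector onto the range of $A^*$, and let $P^\perp=I-P$. The least squares form of the problem is
\begin{equation}\label{LS}
\min_{z\in\cZ}\|P^\perp z\|^2,\qquad \cZ:=\{z\in\IC^N:|z|=b\}.
\end{equation}
A standard solver is Luke's RAAR algorithm \cite{Luke} with parameter $\beta\in(0,1)$,
\begin{equation}\label{RAAR}
w_{k+1}=\beta w_k+(1-2\beta)z_k+\beta P(2z_k-w_k),\qquad z_k=b\odot u_k .
\end{equation}
Here $\odot$ is the entrywise product and $u_k$ is the phase vector of $w_k$, chosen arbitrarily at zero entries.

Chen \cite{Chen} gave an explanation for the ability of RAAR to avoid poor local solutions. Its fixed points are those critical points of (\ref{LS}) that satisfy an entrywise \emph{penalty-threshold condition}, and this condition tightens as $\beta$ grows. The explanation leaves open how large $\beta$ must be. Practitioners use similar values of $\beta$ on small and on very large problems, so one would like a threshold that does not approach $1$ with the problem size.

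We study this question in ptychography, a main application of RAAR \cite{Yang,SHARP}. A small probe, often itself unknown \cite{Thibault}, scans a large object, and one diffraction pattern is recorded at each position. Global estimates cannot give a uniform threshold here. The stability constant and the spectral gap degenerate as the scan grows \cite{IMP,CF2}, and spurious local minimizers can have arbitrarily small relative residual (Theorem~\ref{many}).

Earlier results on fixed points are of a different kind. Luke \cite{Luke} described them for convex sets. Li and Zhou \cite{LZ} and Chen \cite{Chen} proved local convergence of RAAR. For $\beta=1$, the Douglas--Rachford algorithm, every fixed point fits the data exactly, and Chen and Fannjiang \cite{CF1,CF2} proved uniqueness and local convergence under random masks. For a related splitting, Fannjiang and Zhang \cite{FZ} showed that a fixed point with nonexpansive linearization is a solution; this does not restrict the other fixed points. Global landscape results such as \cite{SQW,Wald,CJWX} concern random measurements that each involve the whole object. See \cite{FS} for a survey. To our knowledge, no size-independent threshold was known for ptychography.

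In this work we prove the following.
\begin{itemize}
\item Suppose that each patch of a nonvanishing object is stably determined by nearby patterns. Then there is $\beta_0<1$, depending only on local quantities, such that for $\beta\ge\beta_0$ each winding class contains at most one fixed point, up to a global phase. On a scan without holes, \emph{the true object is the only fixed point} (Theorem~\ref{main}). The hypothesis holds for one generic probe and all quantized nonvanishing objects. It also holds for three explicit probes and all objects of bounded contrast (Proposition~\ref{verify}).
\item For a generic \emph{unknown} probe and a raster scan of a quantized object, every fixed point above a size-independent threshold is an exact solution (Theorem~\ref{blind}).
\item If the data are bounded below and $\beta$ is large, the iterates leave a neighbourhood of each spurious critical point in bounded time. The radius and the time are independent of the size (Corollary~\ref{escape}).
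\item Neither the topological hypothesis nor the threshold can be dropped. For each $\beta<1$, RAAR is trapped on every large ring (Theorem~\ref{ring}). On an $L\times L$ raster there can be $2^{c_0L^2}$ spurious fixed points for all $\beta$ up to some $\beta_1>1/2$ (Theorem~\ref{many}).
\item For a continuously scanned Gaussian probe, the threshold is exactly $1/2$ (Theorem~\ref{gauss}).
\end{itemize}
We do not prove convergence from every initialization, since cycles and other nonconvergent orbits are not excluded. Our value of $\beta_0$ is also much closer to $1$ than the values used in practice.

The proof has two steps. First, a weighted energy estimate turns Chen's one-sided condition into a small residual on \emph{every} pattern. It uses the logarithmic cutoff of planar potential theory. Second, after taking the logarithm of the object, the fixed point equation becomes strictly monotone within a winding class. Classification by winding numbers is familiar for Ginzburg--Landau minimizers \cite{RS} and for oscillator networks \cite{JHSB}, where small phase differences are imposed as a hypothesis. The connection between ptychography and phase synchronization is developed in \cite{MTW}. The new point here is that RAAR itself forces the phase differences to be small.

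Section~\ref{s2} derives local estimates from the fixed point condition. Section~\ref{s3} classifies the fixed points, and Section~\ref{s4} gives the consequences for the iterates. Section~\ref{s5} constructs spurious fixed points.

\section{RAAR algorithms}\label{s2}

\subsection{Fixed point conditions}

We use the inner product $\ip{v}{w}=\Re(v^*w)$ and the abbreviations
\[
\gamma=1-\beta,\qquad \kappa=2\beta-1,\qquad \tau=\kappa/\beta,\qquad \nu=\gamma/\kappa\quad(\beta>1/2).
\]
Iteration (\ref{RAAR}) can be written as
\begin{equation}\label{split}
w_{k+1}=Pz_k+P^\perp(\beta w_k-\kappa z_k).
\end{equation}
A point $z=b\odot u$ is critical for (\ref{LS}) if $Pz=c\odot u$ with $c\in\IR^N$. It is \emph{spurious} if $Pz\ne z$. We call $w$ a fixed point if (\ref{split}) fixes it for some choice of its phase vector $u$. The following is the penalty-threshold condition.

\begin{prop}[Chen \cite{Chen}]\label{fix}
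The fixed points are the vectors $w=(\beta y-\kappa z)/\gamma$ with
\begin{equation}\label{thr}
z=b\odot u,\qquad y=Pz=c\odot u,\qquad c\ge\tau b .
\end{equation}
\end{prop}

\begin{proof}
By (\ref{split}), $w$ is fixed if and only if $Pw=Pz$ and $\gamma P^\perp w=-\kappa P^\perp z$. Together these say $\gamma w=\beta Pz-\kappa z$. Such a $w$ has phase $u$ exactly when $Pz=c\odot u$ with $\beta c\ge\kappa b$.
\end{proof}

On vectors that obey the threshold, the residual is almost monotone.

\begin{lem}\label{mono}
Let $\beta>1/2$. Let $z=b\odot u$, $y=c\odot u$, $z'=b\odot u'$ and $y'=c'\odot u'$, where $|u|=|u'|=1$ and $c,c'\ge\tau b$. Then
\[
\ip{(y-z)-(y'-z')}{y-y'}\ge\|c-c'\|^2-\nu\|y-y'\|^2 .
\]
\end{lem}

\begin{proof}
Consider one entry, and let $\theta$ be the angle between $u$ and $u'$. Its contribution to the left side is
\[
(c-c')^2+\{(c-b)c'+(c'-b)c\}(1-\cos\theta).
\]
We have $c-b\ge-\nu c$ and $c'-b\ge-\nu c'$. Also $2cc'(1-\cos\theta)\le|y-y'|^2$.
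\end{proof}

\begin{rem}
Suppose that $\||y|-b\|\ge\sigma\min_{|\alpha|=1}\|y-\alpha A^*x_0\|$ on the range of $A^*$. At a fixed point, $y-z$ is orthogonal to that range. Taking $y'=z'=\alpha A^*x_0$ in Lemma~\ref{mono} shows that no fixed point is spurious when $\nu<\sigma^2$. On an $L\times L$ scan, a slow phase ramp shows that $\sigma=O(1/L)$. This argument therefore needs $1-\beta=O(L^{-2})$.
\end{rem}

\subsection{Gaussian probes}

The strength of an entrywise condition is easiest to see for the Gabor transform
\[
A^*x(t,\xi)=2^{d/4}\int_{\IR^d}x(p)e^{-\pi|p-t|^2}e^{-2\pi i p\cdot\xi}\,dp .
\]
This is an isometry of $L^2(\IR^d)$ into $L^2(\IR^{2d})$, and Proposition~\ref{fix} holds there without change.

\begin{thm}\label{gauss}
Let $0\ne x_0\in L^2(\IR^d)$ and $b=|A^*x_0|$. For every $\beta\in(1/2,1)$, the only fixed points of RAAR are $\alpha A^*x_0$, $|\alpha|=1$. If $x_0$ is the probe itself and $\beta\le1/2$, there are infinitely many spurious fixed points, up to a global phase.
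\end{thm}

\begin{proof}
Put $\zeta=t+i\xi$. Then $A^*x(t,-\xi)=e^{\pi i t\cdot\xi}e^{-\pi|\zeta|^2/2}Bx(\zeta)$, where the Bargmann transform $Bx$ is entire. The monomials form an orthogonal basis of the range of $B$ \cite[Section 3.4]{Gro}.

Let $\beta>1/2$, and let $y=A^*x$ satisfy (\ref{thr}). By continuity, $|Bx|\ge\tau|Bx_0|$ on $\IC^d$. Thus $Bx_0/Bx$ is bounded off the zero set of $Bx$. By the theorems of Riemann and Liouville, it is a nonzero constant. Hence $z=\alpha A^*x_0$ with $|\alpha|=1$, and $w=y=z$.

Now let $Bx_0=1$ and $Bx=\zeta_1^j$ with $j\ge1$. Put $z=b\,A^*x/|A^*x|$. Integration in polar coordinates shows that $\ip{z}{A^*x}>0$ and that $z$ is orthogonal to all other basis elements. So $Pz$ is a positive multiple of $A^*x$, and (\ref{thr}) holds whenever $\tau\le0$.
\end{proof}

\subsection{Local residuals}

From now on the object is defined on a finite set $\Omega\subset\IZ^2$. The measurements are divided into \emph{frames} $t\in\cT$. Frame $t$ has a nonempty window $\Omega_t\subset\Omega$, a probe $g_t\in\IC^{\Omega_t}$ and an isometric propagator $F_t$, and
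\[
A^*x=(A_t^*x)_{t\in\cT},\qquad A_t^*x=F_t(g_t\odot x|_{\Omega_t}).
\]
A subscript $t$ denotes the block of a vector that belongs to frame $t$. We assume:
\begin{itemize}
\item[(G)] Each window has diameter at most $K$, each pixel lies in at least one and at most $K$ windows, and $\|b_t\|\le K$ for all $t$.
\end{itemize}
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $K$.

The projector is given by $Pz=A^*x$, where
\begin{equation}\label{obj}
x(p)=\frac{\sum_{t:p\in\Omega_t}\overline{g_t(p)}\,(F_t^*z_t)(p)}{\sum_{t:p\in\Omega_t}|g_t(p)|^2}
\end{equation}
and $0/0=0$. We call $x$ the \emph{object of} $z$. The block $(Pz)_t$ depends only on the frames that overlap frame $t$. Since $P$ is a contraction,
\begin{equation}\label{local}
\|(Pz)_t\|+\|(P^\perp z)_t\|\le C\max\{\|z_s\|:\Omega_s\cap\Omega_t\ne\emptyset\}\qquad(z\in\IC^N).
\end{equation}

Summing (\ref{thr}) against $b$ gives $\|P^\perp z\|^2\le(1-\tau)\|b\|^2$. This still allows a positive fraction of the frames to be entirely wrong. The next theorem excludes even one such frame. It needs no assumption on the probes, and the data may be inconsistent.

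\begin{thm}\label{cacc}
Assume (G) and $\beta\in[3/4,1)$. Put $T=\lceil1/\gamma\rceil$, $\ep_\beta=(\log(1/\gamma))^{-1/2}$ and $r_k=P^\perp z_k$. Every RAAR orbit satisfies
\begin{equation}\label{avg}
\max_t\Big\|\frac1T\sum_{j=k}^{k+T-1}r_{j,t}\Big\|\le C\ep_\beta
\end{equation}
for all large $k$, and for all $k\ge0$ if $w_0\in\cZ$. In particular, every fixed point satisfies $\max_t\|c_t-b_t\|\le C\ep_\beta$.
\end{thm}

\begin{proof}
Write $y_k=Pw_k$ and $v_k=P^\perp w_k$. By (\ref{split}),
\begin{equation}\label{vrec}
y_{k+1}=Pz_k,\qquad v_{k+1}=\beta v_k-\kappa r_k,\qquad r_k=z_k-y_{k+1}.
\end{equation}
By (\ref{local}), we have $\|y_{k,t}\|,\|r_{k,t}\|\le C$ and $\|v_{k,t}\|\le C/\gamma$. These bounds hold for all large $k$, and for all $k$ if $w_0\in\cZ$.

Choose a pixel $p_t$ in each window. For a function $\eta:\IZ^2\to[0,1]$, put $\eta_t=\eta(p_t)$, $o_t=\max_{\Omega_t}|\eta-\eta_t|$ and
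\[
\Sigma_0=\sum_t\eta_t^2,\qquad \Sigma_1=\sum_to_t^2,\qquad V_k^2=\sum_t\eta_t^2\|v_{k,t}\|^2 .
\]
From (\ref{vrec}),
\[
V_{k+1}^2\le\beta^2V_k^2-2\beta\kappa\sum_t\eta_t^2\ip{v_{k,t}}{z_{k,t}-y_{k+1,t}}+C\Sigma_0 .
\]
Since $w_k$ and $z_k$ have the same phase,
\[
\ip{v_{k,t}}{z_{k,t}}=\ip{|w_{k,t}|}{b_t}-\ip{y_{k,t}}{z_{k,t}}\ge-C .
\]
Write $y_{k+1}=A^*x$. The vector $v_k$ is orthogonal to $A^*(\eta^2x)$, and $|\eta_t^2-\eta^2|\le2\eta_to_t+o_t^2$ on $\Omega_t$. Therefore
\[
\sum_t\eta_t^2\ip{v_{k,t}}{y_{k+1,t}}=\sum_t\ip{v_{k,t}}{A_t^*((\eta_t^2-\eta^2)x)}
\le CV_k\Sigma_1^{1/2}+C\Sigma_1/\gamma .
\]
Using $\beta^2\le1-\gamma$ and Young's inequality, we obtain
\[
V_{k+1}^2\le(1-\gamma/2)V_k^2+C(\Sigma_0+\Sigma_1/\gamma).
\]
Hence $\gamma^2V_k^2\le C(\gamma\Sigma_0+\Sigma_1)$ for all large $k$. If $w_0\in\cZ$, then $V_0^2\le C\Sigma_0$ and the bound holds for all $k$.

Fix a frame $s$, and take
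\[
\eta(p)=\max\Big\{0,\;1-\frac{\log(1+|p-p_s|)}{\log R}\Big\},\qquad R=\gamma^{-1/4}.
\]
Then $\eta_s=1$ and $\Sigma_0\le CR^2$. Moreover $o_t\le C/((1+|p_t-p_s|)\log R)$, and $o_t=0$ if $|p_t-p_s|>R+K$. Summation over the plane gives $\Sigma_1\le C/\log R$. Thus $\gamma\|v_{k,s}\|\le C\ep_\beta$ for every $s$. Now (\ref{avg}) follows from
\[
\kappa\sum_{j=k}^{k+T-1}r_j=v_k-v_{k+T}-\gamma\sum_{j=k}^{k+T-1}v_j .
\]
At a fixed point, $r_j=(b-c)\odot u$ for all $j$.
\end{proof}

\begin{rem}
The logarithm is needed only because $b$ may have small entries. If $b\ge b_{\min}>0$, a fixed point satisfies $\ip{c_t-b_t}{c_t}\ge b_{\min}\|c_t-b_t\|-C\gamma$ by (\ref{thr}). Orthogonality of $y-z$ to $A^*(\eta x)$ gives
\[
\sum_t\eta_t\ip{c_t-b_t}{c_t}\le C\sum_to_t\|c_t-b_t\| .
\]
Take $\eta(p)=\exp(-b_{\min}|p-p_s|/C')$ with $C'$ large. The right side is then absorbed, and $\|c_s-b_s\|\le C\gamma b_{\min}^{-3}$. The same argument works on $\IZ^d$, with exponent $d+1$.
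\end{rem}

\section{Classification of fixed points for RAAR}\label{s3}

\subsection{Winding classes}

Measure the error of an object $x$ on one window by
\[
d_t(x)=\min_{|\alpha|=1}\max_{p\in\Omega_t}\Big|\frac{x(p)}{x_0(p)}-\alpha\Big| .
\]
Write $s\sim t$ if the distance between $\Omega_s$ and $\Omega_t$ is at most $K$. Our local stability condition is:
\begin{itemize}
\item[(S)] $K^{-1}\le|x_0|\le K$, $|g_t|\le K$, and for all $x$ and $t$,
\[
\min\{1,d_t(x)\}\le K\max_{s\sim t}\big\||A_s^*x|^2-|A_s^*x_0|^2\big\| .
\]
\end{itemize}
It is verified for diffraction patterns in Section~\ref{s33}.

Let $\cN$ be the simplicial complex whose simplices are the subsets of the windows. We assume that it is connected. If the windows are lattice rectangles, the nerve theorem shows that $\cN$ is homotopy equivalent to the scanned region $\bigcup_t\operatorname{conv}\Omega_t$. In that case $H^1(\cN;\IZ)=0$ means that the region has no holes.

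Suppose that $d_t(x)\le1/4$ for all $t$. For pixels $p,p'$ in a common window, define
\[
\vartheta_x(p,p')=\operatorname{Arg}\frac{x(p')/x_0(p')}{x(p)/x_0(p)}\in(-\pi/3,\pi/3).
\]
The sum of $\vartheta_x/2\pi$ along a closed chain of such pairs is an integer, the \emph{winding number}. It vanishes on a triangle inside a window. So the winding numbers define a class $[x]\in H^1(\cN;\IZ)$, the \emph{winding class}. Clearly $[x_0]=0$.

\subsection{A size-independent threshold}

\begin{thm}\label{main}
Assume (G) and (S). There are $\beta_0\in[3/4,1)$ and $\ep_0>0$, depending only on $K$, with the following property. Let $\beta\in[\beta_0,1)$, and suppose that the noise level $\ep_b:=\max_t\|b_t-|A_t^*x_0|\|$ is at most $\ep_0$. Then:
\begin{itemize}
\item[(i)] The object $x$ of every fixed point satisfies $\max_td_t(x)\le C(\ep_\beta+\ep_b)\le1/4$.
\item[(ii)] Two fixed points with the same winding class differ by a global phase factor.
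\item[(iii)] If $\ep_b=0$ and $H^1(\cN;\IZ)=0$, the fixed points are exactly $\alpha A^*x_0$, $|\alpha|=1$.
\end{itemize}
\end{thm}

\begin{proof}
Put $\ep=\ep_\beta+\ep_b$. We choose $\beta_0$ and $\ep_0$ so that $\ep$ and $\nu$ are small in terms of $K$. Theorem~\ref{cacc} gives $\||A_t^*x|^2-|A_t^*x_0|^2\|\le C\ep$ for all $t$, and (S) gives (i). Part (iii) follows from (ii), because $A^*x_0$ is then a fixed point.

To prove (ii), let $(x,y,z,c)$ and $(x',y',z',c')$ belong to fixed points with $[x]=[x']$.

\emph{Step 1: a global logarithm.} The sums of $\vartheta_{x'}-\vartheta_x$ along closed chains vanish. Summing along paths from a base pixel therefore defines an argument of $x'/x$ whose oscillation on each window is $O(\ep)$. Thus $x'=xe^{\varphi}$ with $\varphi\in\IC^\Omega$ and
\[
\rho_t:=\min_{\theta\in\IR}\max_{\Omega_t}|\varphi-i\theta|\le C\ep .
\]
The function $\varphi$ itself need not be small. Let $\theta_t$ attain the minimum, and put
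\[
\chi_t=\varphi-i\theta_t,\qquad \tilde y_t=e^{-i\theta_t}y'_t,\qquad \tilde z_t=e^{-i\theta_t}z'_t,\qquad h_t=\tilde y_t-y_t .
\]
Since $\tilde y_t=A_t^*(xe^{\chi_t})$, Taylor's formula gives
\begin{equation}\label{taylor}
h_t=O(\rho_t),\qquad A_t^*(x\chi_t)=h_t+O(\rho_t^2),\qquad A_t^*(xe^{\chi_t}\chi_t)=h_t+O(\rho_t^2).
\end{equation}

\emph{Step 2: a lower bound for $\|c-c'\|$.} Let
\[
J_t\varphi=2\Re\big(\overline{A_t^*x_0}\odot A_t^*(x_0\varphi)\big).
\]
Apply (S) to $x_0e^{\lambda\varphi}$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $\rho_t\le K\max_{s\sim t}\|J_s\varphi\|$, and hence $\sum_t\rho_t^2\le C\sum_t\|J_t\varphi\|^2$.

We have $J_t\varphi=J_t\chi_t$. Also $x=\alpha_tx_0+O(\ep)$ on $\Omega_t$, with $|\alpha_t|=1$. By (\ref{taylor}),
\[
(c_t')^2-c_t^2=2\Re(\bar y_t\odot h_t)+|h_t|^2=J_t\varphi+O(\ep\rho_t).
\]
So $\|J_t\varphi\|\le C\|c_t'-c_t\|+C\ep\rho_t$. For small $\ep$ it follows that
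\begin{equation}\label{lower}
\sum_t\rho_t^2\le C\|c-c'\|^2 .
\end{equation}

\emph{Step 3: an upper bound.} The residual $y-z$ is orthogonal to $A^*(x\varphi)$. In addition $\ip{y_t-z_t}{iy_t}=0$ in \emph{each} frame, because $y$ and $z$ have the same phase. We may therefore replace $\varphi$ by $\chi_t$ in frame $t$. The same holds for the second fixed point, so
\[
\sum_t\ip{y_t-z_t}{A_t^*(x\chi_t)}=0=\sum_t\ip{\tilde y_t-\tilde z_t}{A_t^*(xe^{\chi_t}\chi_t)} .
\]
Both residuals are $O(\ep)$ in every frame by Theorem~\ref{cacc}. Subtracting and using (\ref{taylor}), we find
\[
\sum_t\ip{(\tilde y_t-\tilde z_t)-(y_t-z_t)}{h_t}\le C\ep\sum_t\rho_t^2 .
\]
Lemma~\ref{mono} now yields $\|c-c'\|^2\le C(\nu+\ep)\sum_t\rho_t^2$.

Together with (\ref{lower}), this forces $\rho_t=0$ for all $t$. Since $\cN$ is connected, $\varphi$ is an imaginary constant, and $y'=\alpha y$ with $|\alpha|=1$. Since $c>0$ wherever $b>0$, we get $z'=\alpha z$. Proposition~\ref{fix} gives $w'=\alpha w$.
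\end{proof}

By (i), the winding number along a chain of length $l$ is $O(l\ep)$. Holes that can be encircled by chains of length less than $1/(C\ep)$ therefore carry no winding, however many there are. For noisy data, the theorem asserts uniqueness but not existence.

\subsection{Justification of (S) for diffraction patterns}\label{s33}

Let $W=\{0,\dots,m-1\}^2$ with $m\ge2$. The scan positions form a finite set $\cT\subset\IZ^2$. We take $\Omega_t=t+W$, $\Omega=\bigcup_t\Omega_t$ and $g_t(p)=g(p-t)$. The propagator $F$ is the isometric discrete Fourier transform with at least $2m-1$ samples per axis. An object is \emph{quantized} if its values lie in a fixed finite set $\cV\subset\IC\setminus\{0\}$.

For $q\in W$, let $q^\dagger=(m-1,m-1)-q$. The \emph{twin} of $\psi\in\IC^W$ is $\psi^\dagger(q)=\overline{\psi(q^\dagger)}$. The next lemma is Hayes' uniqueness argument \cite{Hayes} together with its linearization.

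\begin{lem}\label{hayes}
For almost every $\psi_0\in\IC^W$ there is $C(\psi_0)$ such that, for all $\psi\in\IC^W$,
\[
\min\Big\{1,\;\min_{|\alpha|=1}\|\psi-\alpha\psi_0\|,\;\min_{|\alpha|=1}\|\psi-\alpha\psi_0^\dagger\|\Big\}\le C(\psi_0)\big\||F\psi|^2-|F\psi_0|^2\big\| .
\]
\end{lem}

\begin{proof}
Identify arrays with polynomials in two variables. Then $|F\psi|^2$ is an injective linear function of the product $\psi\psi^\dagger$. Almost every $\psi_0$ has no zero coefficient, is irreducible \cite{HM}, and is not proportional to $\psi_0^\dagger$. By unique factorization and the degree bound, $\psi\psi^\dagger=\psi_0\psi_0^\dagger$ holds only on the circles $\alpha\psi_0$ and $\alpha\psi_0^\dagger$.

If $h\psi_0^\dagger+\psi_0h^\dagger=0$, then $\psi_0$ divides $h$, and so $h\in i\IR\psi_0$. The same holds at $\psi_0^\dagger$. Thus the differential of $\psi\mapsto|F\psi|^2$ is injective in the directions normal to the two circles, which proves the bound near them. Away from them, the right side is bounded below because the map is proper.
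\end{proof}

\begin{prop}\label{verify}
In each of the following cases, (G) and (S) hold for exact data, with $K$ independent of the scan and of the object.
\begin{itemize}
\item[(a)] The width $m$ is even, $x_0\in\cV^\Omega$, every window meets another one, and the probe $g$ lies outside a null set that depends only on $m$ and $\cV$.
\item[(b)] $K_0^{-1}\le|x_0|\le K_0$ for a fixed $K_0$, and each position is exposed with the three probes $g$, $\ell g$ and $(1+\ell)g$. Here $g$ has no zero entry and $\ell(q)=q_1+mq_2$.
\end{itemize}
\end{prop}

\begin{proof}
Only the inequality in (S) needs proof. Constants here depend on $g$, $F$ and $\cV$ or $K_0$.

(a) Only finitely many exit waves $g\odot x_0(t+\cdot)$ can occur. For almost every $g$, all of them have no zero entry and satisfy Lemma~\ref{hayes}. Let $s\ne t$ and $p\in\Omega_s\cap\Omega_t$. Suppose that the intensity errors of $x$ in these two frames are at most a small $\epsilon$. Up to a phase, each of the two exit waves of $x$ is then within $O(\epsilon)$ of the true one or of its twin.

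Put $\omega_q=|g(q^\dagger)|/|g(q)|$. If frame $t$ is of true type, $|x(p)|$ is within $O(\epsilon)$ of the set $|\cV|=\{|v|:v\in\cV\}$. If it is of twin type, $|x(p)|$ is within $O(\epsilon)$ of $\omega_{p-t}|\cV|$. The same holds for $s$. Since $m$ is even, $1$ and the $\omega_q$ are distinct Laurent monomials in the moduli $|g(q)|$. For almost every $g$, the finite sets $|\cV|$ and $\omega_q|\cV|$, $q\in W$, are therefore pairwise disjoint. Hence both frames are of true type, and $d_t(x)=O(\epsilon)$.

(b) We use a derivative argument as in \cite{JR}. For an exit wave $\psi=g\odot x(t+\cdot)$, put $f(\theta)=\sum_q\psi(q)e^{i\ell(q)\theta}$. This function determines $\psi$, because $\ell$ is injective. The three patterns determine $|f|^2$, $|f'|^2$ and $|f-if'|^2$ linearly, and hence also $\Im(\bar ff')=|f|^2(\arg f)'$.

On an interval where $f\ne0$, the data thus determine $f$ up to a constant phase. Likewise, a variation that leaves the data unchanged to first order lies in $i\IR f$ there. Both statements extend to all $\theta$ by analyticity. Compactness of the set of admissible patches gives a uniform constant.
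\end{proof}

\subsection{Unknown probes}

Consider a raster scan $\cT=a\{0,\dots,L-1\}^2$ with $1\le a<m$ and $L\ge2$. Write $A_g^*$ for the measurement matrix of the probe $g$. In blind ptychography, the data are $b=|A_{g_0}^*x_0|$ and both $g_0$ and $x_0$ are unknown. The RAAR step becomes
\[
w\mapsto\beta w-\kappa z+\beta y,\qquad y=A_g^*x,
\]
where $(g,x)$ is obtained by minimizing $\|A_g^*x-(2z-w)\|^2$. We call $(w,g,x)$ a fixed point if $w$ is unchanged and $(g,x)$ is a stationary point of this function. The definition covers exact projections as well as alternating updates of the probe and the object.

\begin{thm}\label{blind}
Fix $m$, $F$ and $\cV$. For almost every $g_0\in\IC^W$ there is $\beta_0<1$ with the following property. For all $L$, all $a$, all $x_0\in\cV^\Omega$ and all $\beta\in[\beta_0,1)$, every fixed point satisfies $w=A_g^*x$ and $|A_g^*x|=b$.
\end{thm}

The only remaining ambiguities are thus those of the data themselves, which are studied in \cite{Raster}.

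\begin{proof}
Constants in this proof depend only on $m$, $F$, $\cV$ and $g_0$. Choose $g_0$ so that the finitely many possible exit waves have no zero entry and satisfy Lemma~\ref{hayes}.

\emph{Step 1: every frame is almost solved.} Stationarity in $x$ says that $y$ is the projection of $2z-w$ onto the range of $A_g^*$. So $w$ is a fixed point of (\ref{RAAR}) for the probe $g$, and (\ref{thr}) holds. Theorem~\ref{cacc} makes no assumption on the probe, and gives $\|c_t-b_t\|\le C\ep_\beta$.

Let $\psi_t(q)=g(q)x(t+q)$. For $\beta$ close to $1$, Lemma~\ref{hayes} gives
\begin{equation}\label{log}
\psi_t=\alpha_t\psi_t^\circ e^{\phi_t},\qquad|\alpha_t|=1,\qquad\|\phi_t\|\le C\|c_t-b_t\|\le C\ep_\beta,
\end{equation}
where $\psi_t^\circ$ is the true exit wave or its twin. In particular, $g$ and $x$ have no zero entry.

\emph{Step 2: relations between the logarithms.} Let $e$ be one of the steps $(a,0)$ and $(0,a)$. For $t,t+e\in\cT$ and $q,q+e\in W$, put
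\[
Q_e(t,q)=\frac{\psi_t^\circ(q+e)}{\psi_{t+e}^\circ(q)},\qquad D_e(t,q)=\phi_t(q+e)-\phi_{t+e}(q).
\]
The entries $\psi_t(q+e)$ and $\psi_{t+e}(q)$ involve the same pixel of $x$. Hence
\begin{equation}\label{ratio}
\frac{g(q+e)}{g(q)}=\frac{\alpha_t}{\alpha_{t+e}}\,Q_e(t,q)\exp D_e(t,q).
\end{equation}
We claim that
\begin{itemize}
\item[(1)] $\Re D_e(t,0)$ does not depend on $t$;
\item[(2)] $D_e(t,q)-D_e(t,0)$ does not depend on $t$;
\item[(3)] the oriented sum of $D_e(t,0)$ around each square of the scan grid is zero.
\end{itemize}
For (1), compare the moduli of (\ref{ratio}) at two positions. For (2), divide (\ref{ratio}) by its value at $q=0$ and compare two positions. For (3), take the oriented product of (\ref{ratio}) at $q=0$ around the square.

In each case $g$ and the $\alpha_t$ cancel. What remains is an identity $Q\exp D=1$, where $D=O(\ep_\beta)$ is the quantity claimed to vanish. The number $Q$ is formed from at most eight entries of the waves $\psi^\circ_t$. It therefore lies in a finite set that does not depend on $L$ or $x_0$. For $\beta$ close to $1$, this forces $Q=1$ and then $D=0$.

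\emph{Step 3: a tangent vector.} By (3), there are real $\theta_t$ with $\theta_{t+e}-\theta_t=\Im D_e(t,0)$. Put $\tilde\phi_t=\phi_t+i\theta_t$. By (1) and (2),
\[
B_e(q):=\tilde\phi_t(q+e)-\tilde\phi_{t+e}(q)=D_e(t,q)-D_e(t,0)+\Re D_e(t,0)
\]
does not depend on $t$. Let $e'$ be the other step. Computing $\tilde\phi_t(q+e+e')-\tilde\phi_{t+e+e'}(q)$ in two ways gives
\[
B_e(q+e')+B_{e'}(q)=B_{e'}(q+e)+B_e(q).
\]
Each residue class of $W$ modulo $a$ is a rectangular grid. So $B_e(q)=\chi(q+e)-\chi(q)$ for some $\chi\in\IC^W$.

It follows that $\tilde\phi_t(p-t)-\chi(p-t)$ is the same for adjacent frames containing the pixel $p$. The frames containing $p$ form a rectangle, so this value depends on $p$ only. Call it $\varphi(p)$. Then
\[
\big(F(\psi_t\tilde\phi_t)\big)_{t\in\cT}=A_{g\chi}^*x+A_g^*(x\varphi).
\]

\emph{Step 4: conclusion.} By stationarity, the last vector is orthogonal to $2z-w-y=(z-y)/\gamma$. Since $\ip{y_t-z_t}{iy_t}=0$, we obtain
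\[
\sum_t\ip{y_t-z_t}{F(\psi_t\phi_t)}=0 .
\]
Put $y_t'=\alpha_tF\psi_t^\circ$, so that $y'\in\cZ$. By (\ref{log}), $y_t-y_t'=F(\psi_t\phi_t)+O(\|\phi_t\|^2)$ and $\|y-y'\|\le C\|c-b\|$. Hence
\[
\ip{y-z}{y-y'}\le C\ep_\beta\|c-b\|^2 .
\]
Lemma~\ref{mono} with $z'=y'$ gives $\|c-b\|^2\le C(\nu+\ep_\beta)\|c-b\|^2$. For $\beta$ close to $1$ we conclude that $c=b$, and so $w=y=z$.
\end{proof}

\section{RAAR convergence analysis}\label{s4}

We return to known probes. The classification shows that an orbit can settle only at the true object. Theorem~\ref{cacc} shows that it cannot linger near a spurious critical point.

\begin{cor}\label{escape}
Assume the hypotheses of Theorem~\ref{main}(iii).
\begin{itemize}
\item[(a)] If an orbit satisfies $z_{k+1}-z_k\to0$, then $\min_{|\alpha|=1}\|w_k-\alpha A^*x_0\|\to0$.
\item[(b)] Suppose that $b\ge b_{\min}>0$. There are $\beta_2<1$ and $\varrho>0$, depending only on $K$ and $b_{\min}$, such that the following holds for $\beta\in[\beta_2,1)$. If $z'$ is a spurious critical point and $w_0\in\cZ$, the inequality $\max_t\|z_{k,t}-z'_t\|\le\varrho$ cannot hold for $\lceil1/\gamma\rceil$ consecutive values of $k$.
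\end{itemize}
\end{cor}

\begin{proof}
(a) By (\ref{split}), the orbit is bounded and
\[
\|w_{k+2}-w_{k+1}\|\le\beta\|w_{k+1}-w_k\|+\|z_{k+1}-z_k\| .
\]
So $w_{k+1}-w_k\to0$. Passing to a subsequence along which $u_k$ also converges, we see that every cluster point is a fixed point. Apply Theorem~\ref{main}.

(b) The point $z'$ violates (\ref{thr}) for the value $\tau_0$ that belongs to $\beta_0$. Hence $\|(P^\perp z')_t\|\ge(1-\tau_0)b_{\min}$ for some $t$. If the inequality held for $\lceil1/\gamma\rceil$ consecutive steps, (\ref{local}) and (\ref{avg}) would give $(1-\tau_0)b_{\min}\le C(\ep_\beta+\varrho)$. This is false for small $\varrho$ and $\beta$ close to $1$.
\end{proof}

The next proposition gives a condition under which an orbit settles. It holds for any matrix $A$ and does not involve a spectral gap.

\begin{prop}\label{energy}
Let $\beta\in(0,1)$, $b\ge b_{\min}>0$ and $w_0\in\cZ$. Put $r_k=P^\perp z_k$, and suppose that $\|r_0\|\le\gamma^2b_{\min}/6$. Then
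\[
\sup_k\|r_k\|\le\|r_0\|,\qquad\sum_k\|z_{k+1}-z_k\|^2\le\|r_0\|^2/\gamma,
\]
and every cluster point of the orbit is a fixed point.
\end{prop}

\begin{proof}
Put $z_{-1}=z_0$, $\delta_k=z_k-z_{k-1}$ and $\mu_k=w_k-z_{k-1}$. Then $\mu_0=0$, and (\ref{split}) takes the momentum form
\begin{equation}\label{mom}
\mu_{k+1}=\beta\mu_k-\beta(2r_k-r_{k-1}).
\end{equation}
Write $w_k-z_k=\lambda_k\odot z_k$ with $\lambda_k\in\IR^N$, so that $\mu_k=\delta_k+\lambda_k\odot z_k$. Since $z_k$ is nearest to $w_k$ in each entry, $|\lambda_k|\odot b\le|\mu_k|$.

Take the inner product of (\ref{mom}) with $\delta=\delta_{k+1}$. We have
\[
\Re(\bar z_{k+1}\odot\delta)=|\delta|^2/2=-\Re(\bar z_k\odot\delta),\qquad 2r_k-r_{k-1}=r_k+P^\perp\delta_k .
\]
Therefore
\[
2\|\delta\|^2+\ip{\lambda_{k+1}+\beta\lambda_k}{|\delta|^2}
=2\beta\ip{P\delta_k}{\delta}+\beta\|P^\perp\delta\|^2-\beta(\|r_{k+1}\|^2-\|r_k\|^2).
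\]
Let $E_k=\|r_k\|^2+\|P\delta_k\|^2$. Since $2\ip{P\delta_k}{\delta}\le\|P\delta_k\|^2+\|P\delta\|^2$, we get
\begin{equation}\label{dec}
\beta(E_{k+1}-E_k)\le-\ip{2\gamma+\lambda_{k+1}+\beta\lambda_k}{|\delta_{k+1}|^2}.
\end{equation}

Suppose that $E_j\le E_0=\|r_0\|^2$ for $j\le k$. By (\ref{mom}), $\|\mu_j\|\le3\|r_0\|/\gamma$ for $j\le k+1$, and so $|\lambda_j|\le\gamma/2$. Then (\ref{dec}) gives $\beta(E_{k+1}-E_k)\le-\gamma\|\delta_{k+1}\|^2$. Both bounds follow by induction. The last assertion follows as in Corollary~\ref{escape}(a).
\end{proof}

On a scan without holes and for $\beta\ge\beta_0$, RAAR therefore recovers the object from every $w_0\in\cZ$ with residual at most $\gamma^2b_{\min}/6$.

\section{Examples of spurious fixed points}\label{s5}

We use the single-probe model of Section~\ref{s33}, with $m$ even and a step $1\le a<m$. Fix a probe $g$ such that $Fg$ has no zero entry and Proposition~\ref{verify}(a) applies to $\cV=\{1,1/R\}$ for every integer $R\ge1$. Almost every probe has these properties. Constants in this section depend only on $g$ and $F$.

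\subsection{Scans with a hole}

Let $\cT_R$ consist of the $8R$ positions on the boundary of the square $a\{-R,\dots,R\}^2$. Choosing a pixel in each overlap of consecutive windows gives a closed chain around the ring.

\begin{thm}\label{ring}
Let $\cT=\cT_R$ and $x_0=1$, so that (G) and (S) hold with $K$ independent of $R$. For every $\beta\in(0,1)$ and $R\ge C(1-\beta)^{-4}$, there is a nonempty relatively open set of initial points in $\cZ$ from which all cluster points of RAAR are spurious fixed points.
\end{thm}

\begin{proof}
Let $z_t=e^{i\arg t}Fg$, where $\arg t$ is the polar angle of $t$. The phase factors of overlapping frames differ by $O(1/R)$. For each $t$, apply (\ref{local}) to $z-e^{i\arg t}A^*x_0$. This gives $\|(P^\perp z)_t\|\le C/R$, and so $\|P^\perp z\|\le CR^{-1/2}$. By (\ref{obj}), the object of $z$ is $e^{i\arg p}+O(1/R)$, which has winding number one. Both properties persist near $z$, with a larger $C$.

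For $R\ge C\gamma^{-4}$, Proposition~\ref{energy} applies to all $w_0\in\cZ$ near $z$. Let $x^{(k)}$ be the object of $z_k$. Since $\||A^*x^{(k)}|-b\|\le\|r_k\|$, condition (S) gives $d_t(x^{(k)})\le CR^{-1/2}\le1/4$. Also $|x^{(k+1)}-x^{(k)}|\le C(\gamma R)^{-1/2}\le1/4$ at every pixel. Hence the winding number never changes. Every cluster point is a fixed point with winding number one, whereas by (S) all solutions have winding number zero.
\end{proof}

\subsection{Scans without holes}

Bright rings on an absorbing background produce many local minimizers on a full raster. Let $N_0$ be the number of detector pixels in one frame.

\begin{thm}\label{many}
There are a two-element set $\cV$ and $c_0>0$ with the following property. For every large $L$, there is $x_0\in\cV^\Omega$ on the $L\times L$ raster for which (\ref{LS}) has at least $2^{c_0L^2}$ spurious local minimizers, up to a global phase. Some of them satisfy $\|P^\perp z\|\le C\|b\|/L$. All of them give fixed points for
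\[
\beta\le\beta_1:=\frac{N_0}{2N_0-1}.
\]
\end{thm}

By Theorem~\ref{main}, none of them survives for $\beta\ge\beta_0$. For these objects, the threshold thus lies in $[\beta_1,\beta_0]\subset(1/2,1)$ for all large $L$.

\begin{proof}
Fix a large integer $R$, to be chosen below. Place $M$ translates $t_j+\cT_R$ in the raster. Let $x_0=1$ on their windows and $x_0=1/R$ elsewhere. Let $\cB_j$ be the set of frames that overlap a frame of the $j$th ring, and let $\cC_j$ be the set of frames that overlap a frame of $\cB_j$. We space the rings so that the $\cC_j$ are disjoint. This allows $M\ge L^2/(CR^2)$. Put
\[
\mathcal E_j(z)=\sum_{t\in\cC_j}\|(P^\perp z)_t\|^2 .
\]

The proof of Proposition~\ref{verify}(a) uses only two overlapping frames, and $x_0=1$ on the frames of the rings. So there is $\ep_1>0$, independent of $R$, such that $\mathcal E_j(z)\le\ep_1$ implies $d_t(x)\le1/4$ on ring $j$, where $x$ is the object of $z$. On this set, the winding number $\iota_j(z)$ around ring $j$ is defined and locally constant. For $\iota\in\{0,1\}^M$, let
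\[
\cZ_\iota=\{z\in\cZ:\mathcal E_j(z)\le\ep_1\text{ and }\iota_j(z)=\iota_j\text{ for all }j\}.
\]
These sets are compact, disjoint and invariant under a global phase.

Consider the operation that replaces $z_t$ by $e^{i\iota_j\arg(t-t_j)}A_t^*x_0$ for all $t\in\cB_j$. It changes $P^\perp z$ only on $\cC_j$. It sets the $j$th winding number to $\iota_j$ and leaves the others unchanged. A frame that overlaps a frame of $\cC_j$ either lies in $\cB_j$ or has $\|b_t\|\le C/R$. As in Theorem~\ref{ring}, (\ref{local}) then gives $\|(P^\perp z)_t\|\le C/R$ on $\cC_j$ after the operation. Since $\cC_j$ has at most $CR$ elements, $\mathcal E_j\le C/R$. Choose $R$ so that $C/R<\ep_1$.

Applying these operations to $A^*x_0$ shows that $\cZ_\iota$ is nonempty. Let $z$ minimize $\|P^\perp z\|^2$ on $\cZ_\iota$. Then $\mathcal E_j(z)<\ep_1$ for all $j$, since otherwise the operation at ring $j$ would lower the value. So $z$ is an interior point of $\cZ_\iota$, and hence a local minimizer on $\cZ$. By (S), it is spurious if $\iota\ne0$. If $\iota$ has one nonzero entry, then $\|P^\perp z\|^2\le\ep_1$, while $\|b\|^2\ge L^2/C$.

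Finally, write $z=b\odot u$. As a function of one entry $z_i$ on its circle,
\[
\|Pz\|^2=2\Re\Big(\bar z_i\sum_{l\ne i}P_{il}z_l\Big)+\text{const}.
\]
At a local maximum, the inner sum is a nonnegative multiple of $u_i$. (If $b_i=0$, we choose $u_i$ accordingly.) Hence $Pz=c\odot u$ with $c_i\ge P_{ii}b_i$. The entries of $F$ have modulus $N_0^{-1/2}$, and $\sum_t|g_t(p)|^2\le\|g\|^2$. So (\ref{obj}) gives $P_{ii}\ge1/N_0$. Condition (\ref{thr}) therefore holds when $\tau\le1/N_0$, that is, when $\beta\le\beta_1$.
\end{proof}

\subsection{Conclusion and outlook}

The penalty-threshold condition acts on each measurement separately. For this reason it detects a single defect in an arbitrarily large object, even when the defect is negligible in the relative residual. Above a size-independent value of $\beta$, winding around large holes of the scan is the only source of spurious fixed points.

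Two questions remain open. The first is whether a defect that cannot come to rest must eventually disappear, or can oscillate in place forever. The second is whether the threshold of discrete schemes approaches the value $1/2$ of Theorem~\ref{gauss} as the overlap and the oversampling increase.

\end{document}
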